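# Precision, Recall, and Size in Rule Selection: A Tight Trade-off for Two-Atom Existential Rules under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule selection asks for a subset of $m$ candidate rules that derives many true facts, has few false positives, and is small. We determine how closely these three objectives can be approximated together for *two-atom rules* with bounded premises and arities. In such rules, existential variables connect the atoms of the conclusion into blocks of at most two. False positives are the facts that must be added to the ground truth to satisfy the selected rules.

Suppose that at most $m^\sigma$ rules derive $P$ true facts with $F$ false positives. Under an explicit condition on $(\alpha,\eta,\sigma)$, a deterministic polynomial-time algorithm finds a selection with $P/m^\eta$ true facts, $m^\alpha F$ false positives, and the same size, the last two up to factors polylogarithmic in the input length. Whenever the condition fails, no polynomial-time algorithm does so, even with unlimited size, assuming the randomized Exponential Time Hypothesis. Under this hypothesis, the best ratio for the error of Pareto points of size at most $m^\sigma$ has exponent exactly
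$$\min_{t=2,3,\dots}\Big\{\tfrac{2}{t(t+1)}+\big(1-\tfrac2t\big)\sigma\Big\}.$$
The algorithm also applies to Horn rules. The lower bound uses existential quantifiers.

---

Systems for entity resolution and data exchange often generate many more rules than they can use. A typical candidate is
$$\mathit{SameName}(x,x')\wedge \mathit{SameAffil}(x,x')\to \mathit{SameAuthor}(x,x')\wedge\exists y\,\big(\mathit{Profile}(x,y)\wedge \mathit{Profile}(x',y)\big).$$
It links two author mentions and requires a common profile for them. Given some ground truth, one wants a subset of the candidates with high precision, high recall, and small size.

Kolaitis, Popa, and Qian (2019) studied this task for Horn rules. They bounded the approximability of the error, proved that membership in the Pareto front of error and size is DP-complete, and proposed approximating that front as a next step. They also noted that earlier work on rules with existential conclusions had not explored approximation algorithms.

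A single approximation ratio says little about how the objectives interact. If a compact selection is accurate, is an accurate selection easier to find? How much recall must be given up to stay close to a budget of false positives? We answer both questions for a class of rules that contains the Horn rules and the example above.

**Summary of Results.** Let $m$ be the number of candidate rules. For rational numbers $\alpha>0$, $\eta\ge0$, $0<\sigma\le1$ and real $\gamma>0$, put
$$\beta_i=\min\{\alpha,\ \max\{0,\ \alpha+\eta-i\gamma\}\},\qquad \Phi(\gamma)=\alpha+\eta+\gamma+\sum_{i\ge0}\beta_i .$$
Call $(\alpha,\eta,\sigma)$ *admissible* if $\Phi(\gamma)\ge1$ whenever $0<\gamma\le\sigma-\alpha-\eta$.

We compete with selections of at most $m^\sigma$ rules, and we may lose a factor $m^\alpha$ in false positives and a factor $m^\eta$ in true positives. Theorem 1 achieves this, up to polylogarithmic factors, for every admissible triple. Theorem 2 rules it out for every other triple, assuming the randomized Exponential Time Hypothesis (rETH). Both concern two-atom rules with bounded premises and arities. Table 1 also lists two cases with closed forms.

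| Objectives | Achievable exactly when |
|---|---|
| False positives, recall, and size | $(\alpha,\eta,\sigma)$ is admissible |
| Error and size ($\eta=0$) | $\alpha\ge\alpha^*(\sigma)=\min_{t\ge2}\big\{\frac2{t(t+1)}+(1-\frac2t)\sigma\big\}$ |
| False positives and recall ($\sigma=1$) | $\eta\ge\eta^*(\alpha)=\max_{t\ge1}\big\{\frac{t(1-t\alpha)}{t+1}-\alpha\big\}$ |

*Table 1: Summary of results for two-atom rules ($t$ is an integer; the lower bounds assume rETH).*

The function $\Phi$ has the following meaning. Suppose the good selection has $m^{\alpha+\eta+\gamma}$ rules. Guessing one of its false positives narrows the candidates to a group that keeps an $m^{-\gamma}$ fraction of the good rules. Successive guesses raise the density of good rules by factors $m^{\beta_0},m^{\beta_1},\dots$. The inequality $\Phi(\gamma)\ge1$ says that the density reaches one.

## Related Work

For Horn rules, error minimization is equivalent to Red-Blue Set Cover (Carr et al. 2000; Peleg 2007) or to its positive-negative variant (Miettinen 2008). The closest algorithmic work is that of Chlamtáč, Makarychev, and Vakilian (2023). They obtain the ratio $\tilde O(m^{1/3})$ for these problems, and a lower bound of $m^{1/4-\epsilon}$ for Red-Blue Set Cover under the Hypergraph Dense-vs-Random Conjecture. A greedy algorithm gives $\tilde O(m^\sigma)$ against selections of $m^\sigma$ rules. Our exponent $\alpha^*(\sigma)$ is smaller than both $1/3$ and $\sigma$ whenever $\sigma<1/2$.

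Two-atom rules correspond to Minimum Monotone Satisfying Assignment at depth four. For that problem, the same authors give a cube-root ratio in the total number of gates and variables, and Guruswami et al. (2026) prove parameterized inapproximability. Our algorithm takes a step from the Red-Blue algorithm: pay for popular errors, group the rules by remaining cost, and guess one error. We carry this step out by linear programming duality and iterate it. Iterated guessing also appears in Bhaskara et al. (2010).

The closest work on the hardness side is that of Dinur and Manurangsi (2018). We follow them in using assignments to random parts of a formula, and Lemma 4 is a variant of their agreement theorem that we prove by an entropy argument. We also use the share conversion of Cramer, Damgård, and Ishai (2005) and the density-restoring partitions of Göös, Pitassi, and Watson (2017).

Kimmig et al. (2017) select rules with existential conclusions. They prove NP-hardness and solve a relaxation, and they count errors differently from us.

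## Basic Concepts and Algorithmic Problems

**Rules.** Let **S** and **T** be disjoint premise and conclusion schemas. A *rule* has the form $\forall\mathbf x\,(\psi(\mathbf x)\to\exists\mathbf y\,\chi(\mathbf x,\mathbf y))$. Here $\psi$ is a nonempty conjunction of **S**-atoms containing all of $\mathbf x$, and $\chi$ is a conjunction of **T**-atoms. Join two atoms of $\chi$ if they share an existential variable, and call the connected components *blocks*. A *two-atom rule* has at most two atoms in each block. Every Horn rule is a two-atom rule.

Throughout, all rules are two-atom rules, premises have at most $a$ atoms, and **T** has arity at most $r$, where $a$ and $r$ are fixed. A *selection* $S$ is a subset of the candidate rules. Its *size* is its total number of premise atoms, which lies between its cardinality $|S|$ and $a|S|$.

**Errors.** A *data example* is a pair $(I,J)$ of an **S**-instance and a **T**-instance. A rule *derives* the facts obtained from its conclusion atoms without existential variables, under the assignments that satisfy its premise in $I$. Let $\mathrm{TP}(S)$ be the number of facts of $J$ derived by $S$, and let $\mathrm{FN}(S)=|J|-\mathrm{TP}(S)$.

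A *repair* for $S$ is a set $\Delta$ of **T**-facts such that $(I,J\cup\Delta)$ satisfies $S$. Let $\mathrm{FP}(S)$ be the least cardinality of a repair. The *error* of $S$ is $\mathrm{FP}(S)+\mathrm{FN}(S)$. For Horn rules, these are the quantities of Kolaitis, Popa, and Qian (2019).

**Definition 1** [Rule-Select Trade-off].
*Input:* A set of $m\ge2$ rules, a data example, and integers $k,F,P$. It is promised that some selection $S$ has $|S|\le k$, $\mathrm{FP}(S)\le F$, and $\mathrm{TP}(S)\ge P$.
*Goal:* Find a selection that approximately meets the three bounds.

We write $N$ for the input length. Logarithms have base two.

## The Approximation of Rule Selection

**Theorem 1.** *Fix $a$, $r$, and an admissible triple $(\alpha,\eta,\sigma)$. On inputs with $k\le m^\sigma$, a deterministic polynomial-time algorithm finds a selection $S'$ with*
$$\mathrm{TP}(S')\ge P/m^\eta,\qquad \mathrm{FP}(S')=O(m^\alpha\log^5N)\,F,\qquad |S'|=O(\log^2N)\,k .$$

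We first replace repairs by a covering linear program. For a nonnegative vector $z$, write $|z|$ for its sum and $z(D)$ for its sum over the coordinates in $D$.

**Lemma 1.** *In polynomial time one can compute a set of facts, called patches, and for each rule a family of nonempty sets of patches, called its demands, with the following property. Let*
$$c(S)=\min\{|z| : z\ge0,\ z(D)\ge1\text{ for every demand $D$ of a rule in }S\}.$$
*Then $c(S)\le2^r\,\mathrm{FP}(S)$, and a repair for $S$ of cardinality $O(\log N)\,c(S)$ can be computed in polynomial time.*

*Proof.* Let $*$ be a new constant. The patches are all **T**-facts over $*$ and the constants of the input. Each block of a rule, together with an assignment that satisfies the premise, gives an existential sentence $o$ with at most two atoms. Discard the sentences that hold in $J$.

For a remaining $o$, let $D_o$ be the set of patches $p$ such that $J\cup\{p\}$ satisfies $o$. For each atom $A$ of $o$, create the demand $D_o\cup\{A^*\}$, where $A^*$ is $A$ with every variable replaced by $*$.

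A set that meets all demands of $o$ contains either a member of $D_o$ or every $A^*$. So every hitting set for the demands of $S$ is a repair. The greedy hitting set has cardinality $O(\log N)\,c(S)$ (Lovász 1975).

Conversely, take a smallest repair $\Delta$. Replacing all constants foreign to the input by $*$, we may assume that it consists of patches. A match of $o$ either uses one fact outside $J$, which then lies in $D_o$, or maps both atoms into $\Delta$. Now close $\Delta$ under replacing any subset of a fact's entries by $*$. The result meets every demand and has at most $2^r|\Delta|$ members. ∎

The function $c$ is monotone, subadditive, and computable in polynomial time. Put $K=\lceil\log m\rceil$. The next lemma says that one shared purchase makes some rules cheap, and that any good selection among the other rules concentrates in a set we can list.

**Lemma 2.** *Given a nonempty set $U$ of rules and rationals $F>0$, $A>0$, and $b\ge F/m$, one can compute in polynomial time a set $V\subseteq U$ and a list of subsets of $U$, called cells, such that:*

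1. *Every $G\subseteq V$ has $c(G)\le2KAF+b|G|$.*
2. *For every nonempty $T\subseteq U\setminus V$ with $c(T)\le F$, some cell $U'$ satisfies*
$$|T\cap U'|\ge\frac{b|T|}{4KF}\qquad\text{and}\qquad\frac{|U'|}{|T\cap U'|}\le\frac{2K|U|}{A|T|}.$$

*Proof.* Put $f_i=F/2^i$, and let $\ell\le K$ be the least $i\ge0$ with $f_i\le b$. Start with $V_0=\{j\in U:c(\{j\})\le F\}$ and $z_0=0$. For $j\in V_0$, let $w_j$ be a vector attaining $c(\{j\})$.

For $i=1,\dots,\ell$, put $\Lambda_i=|U|f_i/(AF)$ and solve the following program over nonnegative vectors:
$$\min\ \Lambda_i|z|+\sum_{j\in V_{i-1}}|w_j|\quad\text{subject to}\quad z(D)+w_j(D)\ge1\ \text{ for each $j\in V_{i-1}$ and each demand $D$ of }j.$$
Let $z_i$ be the $z$-part of an optimal solution, and let $V_i=\{j\in V_{i-1}:|w_j|\le f_i\}$. The solution of the previous stage is feasible and has value at most $\Lambda_i|z_{i-1}|+2|U|f_i$. Hence $|z_i|\le|z_{i-1}|+2AF$. With $V=V_\ell$, the vector $z_\ell+\sum_{j\in G}w_j$ proves part 1.

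At stage $i$, take optimal dual variables $\omega_{j,D}\ge0$ and write $\omega_j(p)=\sum_{D\ni p}\omega_{j,D}$. Dual feasibility says that $\omega_j(p)\le1$ and $\sum_j\omega_j(p)\le\Lambda_i$. By complementary slackness,
$$|w_j|=\sum_pw_j(p)\,\omega_j(p)=\sum_D\omega_{j,D}\,w_j(D)\le\sum_D\omega_{j,D}.$$
The cells are the nonempty sets $U_\theta=\{j\in V_{i-1}:\omega_j(p)\ge\theta\}$, over all stages $i$, patches $p$, and $\theta\in(0,1]$. There are polynomially many.

Given $T$, we have $T\subseteq V_0$, so at least $|T|/K$ of its rules lie in one set $V_{i-1}\setminus V_i$. Each of them has $\sum_D\omega_{j,D}>f_i>b/2$. If $z$ attains $c(T)$, then
$$\sum_pz(p)\sum_{j\in T\cap V_{i-1}}\omega_j(p)\ \ge\ |T|f_i/K.$$
So for some patch $p$ the inner sum is at least $B=|T|f_i/(KF)$. For this $p$,
$$\int_0^1|T\cap U_\theta|\,d\theta\ge B\qquad\text{and}\qquad\int_0^1|U_\theta|\,d\theta\le\Lambda_i.$$
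Hence some $\theta$ has $|T\cap U_\theta|\ge B/2+B|U_\theta|/(2\Lambda_i)$. The two terms give the two inequalities of part 2. ∎

Fix $F>0$ and an integer $g$ with $1\le g\le m$. For $J'\subseteq J$, a *$(k,\pi)$-target* for $J'$ is a set $T$ of exactly $k$ rules with $c(T)\le F$ in which each rule *owns* at least $\pi$ facts of $J'$ that it derives, no fact having two owners.

**Lemma 3.** *For each fixed $t\ge1$ there is a polynomial-time procedure $\mathrm{Select}_t(U,J',k,q)$, for integers $1\le q\le k\le m$, that always returns a set $G\subseteq U$ with*
$$|G|\le2^tq\qquad\text{and}\qquad c(G)\le2^t\cdot48K^2qF/g.$$
*If $U$ contains a $(k,\pi)$-target for $J'$ and*
$$\frac{|U|}k\le\prod_{i=0}^{t-1}\frac{\min\{q,\ k/g^i\}}g,\tag{1}$$
*then $G$ derives at least $\pi q/2^{t+2}$ facts of $J'$.*

*Proof.* Apply Lemma 2 with $A=16Kq/g$ and $b=16KF/g$. The procedure builds two candidates and returns the one that derives more facts of $J'$.

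The first candidate consists of at most $q$ rules of $V$, chosen by the greedy algorithm for maximum coverage. It derives at least half as many facts as any $q$ or fewer rules of $V$ (Nemhauser, Wolsey, and Fisher 1978). Its cost $c$ is at most $48K^2qF/g$.

The second candidate is empty if $t=1$ or there are no cells. Otherwise it is built in rounds. In each round, call $\mathrm{Select}_{t-1}$ on the facts not yet derived, for every cell and every $k'\le k$, with $q'=\min\{q,k'\}$. Add the result with the largest ratio of new facts to $q'$. Stop once the chosen values $q'$ sum to at least $q$. They then sum to less than $2q$, so the bounds on $|G|$ and $c(G)$ follow by induction.

Let $T$ be a target. If $|T\cap V|\ge k/2$, the first candidate derives at least $\pi q/4$ facts.

Otherwise, consider any moment at which the second candidate derives fewer than $\pi k/8$ facts. More than $k/4$ rules of $T\setminus V$ still own at least $\pi/2$ underived facts each. By Lemma 2, some cell $U'$ contains $k'\ge k/g$ of these rules and satisfies
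$$\frac{|U'|}{k'}\le\frac{g\,|U|}{2qk}\le\frac12\prod_{i=1}^{t-1}\frac{\min\{q,k/g^i\}}g\le\frac12\prod_{i=0}^{t-2}\frac{\min\{q',k'/g^i\}}g .$$
For $t=1$ this is impossible, since $|U'|\ge k'$. For $t\ge2$, induction shows that the round achieves a ratio of at least $(\pi/2)/2^{t+1}$. So the second candidate derives at least $\min\{\pi k/8,\ \pi q/2^{t+2}\}=\pi q/2^{t+2}$ facts. ∎

*Proof of Theorem 1.* If $F=0$, let $U$ consist of the rules without demands and continue with $F=1$. Every subset of this $U$ has no false positives. Otherwise let $U$ be the set of all rules. In both cases replace $F$ by $2^rF$, so that the promised selection $S\subseteq U$ has $c(S)\le F$.

Suppose that $S$ derives $P'>0$ facts of a set $J'\subseteq J$. We show how to find $O(k)$ rules of cost $O(m^\alpha K^2F)$ that derive $\Omega(P'/(m^\eta K))$ facts of $J'$.

Give each of the $P'$ facts one owner in $S$, and sort the rules by decreasing number of facts owned. For some $k_1\le k$, the first $k_1$ rules form a $(k_1,\pi)$-target with $\pi=P'/(k_1(1+\ln m))$. The algorithm tries every $k_1$ and keeps the best result. Put $q=\lceil k_1/m^\eta\rceil\le k_1$.

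- If $k_1\le m^{\alpha+\eta}$, greedily choose at most $q\le2m^\alpha$ rules among the $j\in U$ with $c(\{j\})\le F$. They derive at least $\pi q/2$ facts.
- Otherwise write $k_1=m^{\alpha+\eta+\gamma}$, so that $0<\gamma\le\sigma-\alpha-\eta$. Put $g=\lfloor m^\gamma\rfloor$ and call $\mathrm{Select}_t(U,J',k_1,q)$. Note that $q/g\le4m^\alpha$.

In the second case we must choose $t$ so that (1) holds. The $i$th factor of (1) is at least $m^{\beta_i}$ whenever $\beta_i>0$. Let $t_0=\lceil2/\alpha\rceil$. If at most $2t_0$ of the $\beta_i$ are positive, let $t$ be their number; then (1) follows from $\Phi(\gamma)\ge1$. Otherwise $2t_0\gamma<\alpha+\eta$, so $\beta_i\ge\alpha/2$ for all $i<t_0$, and $t=t_0$ makes the product at least $m$. In both cases $t$ is bounded by a constant.

Repeat this step on the underived facts until $P/m^\eta$ facts are derived. If $x$ facts have been derived, then $P'\ge P-x$. So each step gains at least one fact, and at least an $\Omega(1/K)$ fraction of $P/m^\eta-x$. Hence $O(K\log N)$ steps suffice. Subadditivity and Lemma 1 give the stated bounds. ∎

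## The Hardness of Rule Selection

The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 2.** *Assume rETH. Let $(\alpha,\eta,\sigma)$ be not admissible, let $0<\epsilon<1$, and put $\Gamma=2^{\log^{1-\epsilon}N}$. No randomized polynomial-time algorithm, on all inputs with $k\le m^\sigma$, finds with probability at least $2/3$ a selection $S'$ of any size with*
$$\mathrm{FP}(S')\le\Gamma m^\alpha F\qquad\text{and}\qquad\mathrm{TP}(S')\ge P/(\Gamma m^\eta).$$
*This holds for two-atom rules with $a=1$ and $r=2$.*

We use a standard consequence of sparsification (Impagliazzo, Paturi, and Zane 2001) and of the quasilinear PCP theorem (Ben-Sasson and Sudan 2008; Dinur 2007). See Theorem 6 of Dinur and Manurangsi (2018).

**Proposition 1.** *There are constants $\delta>0$ and $b_0$ with the following property. Consider 3CNF formulas $\Psi$ on $n$ variables in which each clause has three distinct variables and each variable occurs in between $1$ and $b_0$ clauses. Call $\Psi$ far if every assignment violates more than a $\delta$ fraction of the clauses. Under rETH, for no $\nu>0$ can a bounded-error randomized algorithm distinguish satisfiable formulas from far ones in time $2^{O(n^{1-\nu})}$.*

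Fix such a formula $\Psi$, with $n$ large and with $n'\ge n/3$ clauses. Let $m$ satisfy $\log m=\Theta(n^{1-\epsilon/2})$. Every fixed power of $n$ is then $m^{o(1)}$.

**Agreement.** Take at most $m$ symbols, called *lines*, and give each line $L$ a set $T_L$ of variables. For a set $O$ of lines, put $T_O=\bigcap_{L\in O}T_L$, with $T_\emptyset$ the set of all variables. A partial assignment is *valid* if it satisfies every clause whose variables all lie in its domain.

A *$(d,\kappa)$-agreement graph* is a nonempty bipartite multigraph with at most $m$ edges and no isolated vertices. Each edge $x$ carries a set $W(x)$ of at most $d$ lines. Each vertex $v$ carries a nonempty set $O(v)$ of lines and a valid assignment $g_v$ to $T_{O(v)}$. We require:

- $|O(v)|$ depends only on the side of $v$.
- If $x$ joins $v$ and $v'$, then $O(v)$ and $O(v')$ are disjoint subsets of $W(x)$, and $g_v$ and $g_{v'}$ agree on $T_{W(x)}$.
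- Each line outside $O(v)$ lies in $W(x)$ for at most an $m^{-\kappa}$ fraction of the edges $x$ at $v$.

**Lemma 4.** *For fixed $d$, $\kappa>0$, and $\epsilon$, there is $\nu\in(0,\epsilon/2)$ with the following property. Let $\lambda$ be the largest power of $1/2$ not exceeding $n^{-\nu}$, and put each variable in each $T_L$ independently with probability $\lambda$. With probability $1-o(1)$, every $T_L$ has at most $2n^{1-\nu}$ members, and if $\Psi$ is far then no $(d,\kappa)$-agreement graph exists.*

*Proof.* Put
$$\theta=\delta/64,\quad\zeta=\kappa\theta/5,\quad w=2d\cdot2^{\lceil2/\zeta\rceil},\quad\nu=\epsilon/(20w),\quad\xi=\lambda^{5d}.$$
With probability $1-o(1)$, the following hold.

- **(P1)** For every set $O$ of at most $2w$ lines, $T_O$ contains $(1\pm\xi)\lambda^{|O|}n$ variables and $(1\pm\xi)\lambda^{3|O|}n'$ clauses.
- **(P2)** For disjoint sets $O,O'$ of at most $d$ lines each, at most $4\lambda^{3|O|+|O'|}n'$ clauses lie in $T_O$ and meet $T_{O'}$.

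Indeed, resampling the memberships of one variable changes each count by at most $b_0$. By McDiarmid's inequality, each statement fails with probability $\exp(-\Omega(\xi^2\lambda^{12w}n))\le\exp(-\Omega(n^{1-17\epsilon/20}))$. This is the bound for $\nu=\epsilon/(20w)$; to absorb a union bound over the $m^{O(1)}$ statements, we replace $\nu$ by $\epsilon/(40w)$ from here on. The failure probability of each statement is then $\exp(-\Omega(n^{1-17\epsilon/40}))$, which suffices because $\log m=\Theta(n^{1-\epsilon/2})$.

Assume (P1) and (P2), and suppose that an agreement graph exists. We show that $\Psi$ is not far.

*Step 1: the ends of a random walk are joined by many disjoint walks.* Let $X_0,X_1,\dots$ be the stationary random walk, and let $Y_i$ be the edge it takes from $X_i$. The mutual informations $I_i=I(X_0;X_i)$ are nonincreasing, and $I_1\le2\log m$. So some power of two $\ell\le w/(2d)$ has $I_\ell-I_{2\ell}\le\zeta\log m$.

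The *interior* of a walk from $v$ to $v'$ is the union of the sets $W(x)$ along it, minus $O(v)\cup O(v')$. Put $s_0=\lceil\lambda^{-w}/\xi\rceil$. Call $v$ and $v'$ *linked* if they are joined by $s_0$ walks of length $2\ell$ with pairwise disjoint interiors. A walk with empty interior may be repeated.

For an unlinked pair, take a maximal family of walks with disjoint interiors, and let $B(v,v')=B(v',v)$ be the union of these interiors. This set has at most $ws_0=m^{o(1)}$ lines, avoids $O(v)\cup O(v')$, and meets the interior of every walk of length $2\ell$ between the pair. For a linked pair, put $B(v,v')=\emptyset$.

Write $B=B(X_0,X_{2\ell})$. For $i<\ell$, let $\mathcal E_i$ be the event that $B$ avoids $O(X_i)$ but meets $W(Y_i)$. If one of the first $\ell$ edges carries a line of $B$, then $\mathcal E_i$ holds for the first such edge.

If $Y_i$ were replaced by a fresh uniform edge at $X_i$, the event $\mathcal E_i$ would have probability at most $ws_0m^{-\kappa}\le m^{-\kappa/2}$. The relative entropy of the true law of $(X_0,X_i,Y_i,X_{2\ell})$ from this modified law is, by the Markov property,
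$$I(Y_i;X_{2\ell}\mid X_i)=I_{2\ell-i-1}-I_{2\ell-i}.$$
Data processing applied to $\mathcal E_i$ gives
$$\Pr[\mathcal E_i]\cdot\tfrac\kappa2\log m\le I_{2\ell-i-1}-I_{2\ell-i}+1.$$
Sum over $i<\ell$, and treat the last $\ell$ edges by reversibility. This yields
$$\Pr[X_0,X_{2\ell}\text{ are unlinked}]\le\frac{2(\zeta\log m+\ell)}{(\kappa/2)\log m}\le\theta .$$

Given $X_\ell$, the two ends are independent and identically distributed. Fixing a suitable value of $X_\ell$, we obtain a distribution $\mu$ on one side of the graph such that two independent samples $v,v'$ are unlinked with probability at most $\theta$. The last step of the walk puts any given line into $O(v)$ with probability at most $m^{-\kappa}$. So $O(v)$ and $O(v')$ intersect with probability at most $dm^{-\kappa}$.

*Step 2: linked vertices almost agree.* Let $W_1,\dots,W_{s_0}$ be disjoint interiors for a linked pair $v,v'$. A variable in $T_{O(v)}\cap T_{O(v')}\cap T_{W_i}$ keeps its value along the $i$th walk. So $g_v$ and $g_{v'}$ can conflict only where the function
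$$f=\frac1{s_0}\sum_i\lambda^{-|W_i|}\,\mathbf 1_{T_{W_i}}$$
vanishes. By (P1), the average of $(f-1)^2$ over the variables is at most $3\xi+2\lambda^{-w}/s_0\le5\xi$. Thus there are at most $5\xi n$ conflicts.

*Step 3: decoding.* Put $\rho=\lambda^{|O(v)|}$ for $v$ in the support of $\mu$. The *mass* of a variable or clause is the $\mu$-probability that $T_{O(v)}$ contains it. Divide the masses of variables by $\rho$ and those of clauses by $\rho^3$. By (P1), in each case the mean squared distance from $1$ is at most $3\xi+dm^{-\kappa}\rho^{-6}=o(1)$. Hence all but $o(n')$ clauses are *typical*: they have mass at least $\rho^3/2$, and their variables have mass at least $\rho/2$.

Give each variable its more likely value under $\mu$. Let $Z(v,v')$ count the clauses in $T_{O(v)}$ that contain a variable on which $g_v$ and $g_{v'}$ conflict.

Suppose that our assignment violates a typical clause. Every $g_v$ defined on that clause differs from our assignment at one of its variables, and there it conflicts with $g_{v'}$ with probability at least $\rho/4$. So the clause contributes at least $\rho^4/8$ to $\mathbb E Z$. On the other hand, Step 2 and (P2) give
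$$\mathbb EZ\le5b_0\xi n+4\theta\rho^4n'+dm^{-\kappa}n'=(4\theta+o(1))\rho^4n'.$$
Our assignment therefore violates at most $(32\theta+o(1))n'\le\delta n'$ clauses, so $\Psi$ is not far. ∎

**The reduction.** Each rule will state a value for a point, and a repair must supply partial assignments that fit this value. The value is secret-shared so that, after $i$ guesses, a further partial assignment still has to match $\beta_i\log m$ random bits.

**Lemma 5.** *Let $\alpha,\eta,\gamma$ be positive rationals with $\Phi(\gamma)<1$, and let $0<\epsilon<\alpha$. Put $h=\alpha+\eta+\gamma$ and $M=m^{\alpha+\gamma}$. For some constants $d$ and $\nu>0$, a randomized reduction running in time $2^{O(n^{1-\nu})}$ maps $\Psi$ to an instance with $m=2^{\Theta(n^{1-\epsilon/2})}$ rules, $a=1$, and $r=2$. With probability $1-o(1)$:*

1. *If $\Psi$ is satisfiable, some $m^h$ rules have $\mathrm{TP}=m^h$ and $\mathrm{FP}\le dm^\gamma$.*
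2. *If $\Psi$ is far, every selection with $\mathrm{FP}\le Mm^{-\epsilon}$ has $\mathrm{TP}<2M$.*

*Proof.* Put
$$s=\lceil4/\epsilon\rceil,\quad u=\lceil h/\gamma\rceil,\quad d=u!\,(s+u)^u,\quad\kappa=\epsilon/(8d).$$
Choose $\log m$ to be an integer divisible by the denominators of $\alpha,\eta,\gamma$.

*Construction.* For each *direction* $j\in[d]$ create $m^\gamma$ lines. Sample the sets $T_L$ as in Lemma 4, and give up if one of them has more than $2n^{1-\nu}$ members. A *view* is a line $L$ together with a valid assignment to $T_L$.

Create $m^h$ *points*. Independently for each point $x$ and direction $j$, choose a uniform line $L_j(x)$ of that direction. We say that $x$ *lies on* these $d$ lines.

Call an integer $e\ge0$ *active* if $\beta_e>\beta_{e+1}$. Active integers are less than $u$. For each active $e$, take a field $\mathbb K_e$ of order $m^{\beta_e-\beta_{e+1}}$ and distinct elements $z_1,\dots,z_d$ of it. A *value* is a tuple $f=(f_e)$, indexed by the active $e$, where $f_e\in\mathbb K_e[z]$ has degree at most $e$. The number of values is
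$$m^{\sum_e(e+1)(\beta_e-\beta_{e+1})}=m^{\sum_e\beta_e}.$$

For each point $x$, active $e$, and set $E$ of $e$ directions, put $Z_{x,E}=\bigcap_{j\notin E}T_{L_j(x)}$. Choose an independent uniformly random function $H_{x,E}:\{0,1\}^{Z_{x,E}}\to\mathbb K_e$. A view $y$ on the line $L_j(x)$ *fits* $f$ at $x$ if, for every active $e$,
$$f_e(z_j)=\sum_{|E|=e,\ j\notin E}H_{x,E}\big(y|_{Z_{x,E}}\big)\prod_{i\in E}(z_j-z_i).\tag{2}$$

For each point $x$ and value $f$, create the rule
$$R_{x,f}(p,c)\to B(p)\wedge\exists y\,\big(\mathit{Fit}(c,y)\wedge\mathit{On}(y)\big).$$
In $I$, the relation $R_{x,f}$ holds the $d$ pairs $(x,\langle x,f,j\rangle)$. In $J$, the relation $B$ holds all points and $\mathit{On}$ is empty. The relation $\mathit{Fit}$ holds $(\langle x,f,j\rangle,y)$ whenever $y$ is a view on $L_j(x)$ that fits $f$ at $x$.

There are $m^{\Phi(\gamma)}<m$ such rules. Add Horn rules with empty premise relations to bring the total to $m$. The construction takes time $m^{O(1)}2^{O(n^{1-\nu})}=2^{O(n^{1-\nu})}$.

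*Part 1.* Let $\tau$ satisfy $\Psi$. At each point $x$ select the value given by
$$f_e(z)=\sum_{|E|=e}H_{x,E}\big(\tau|_{Z_{x,E}}\big)\prod_{i\in E}(z-z_i).$$
The terms with $j\in E$ vanish at $z_j$, so the restriction of $\tau$ to $T_{L_j(x)}$ fits this value. One $\mathit{On}$-fact per line is therefore a repair.

*Accidental fits are rare.* Fix the sets $T_L$. A *node* is a pair $(y,Q)$, where $y$ is a view and $Q$ is a set of lines of distinct directions that contains the line of $y$.

A *sunflower at $x$* consists of $s$ nodes $(y_i,Q_i)$ such that:

- $x$ lies on every line of every $Q_i$;
- all pairwise intersections of the $Q_i$ equal one set $C$, the *core*;
- the line of each $y_i$ is outside $C$.

Call the sunflower *fresh* if, for every active $e\ge|C|$, there is a set $E$ of $e$ directions that avoids the directions of the $y_i$ and on whose $Z_{x,E}$ the $y_i$ have pairwise distinct restrictions. Freshness does not depend on the functions $H$.

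Fix the lines of $x$, a fresh sunflower with a core of size $c$, and a value $f$. For each active $e\ge c$, choose a witnessing set $E$ and condition on the other functions $H_{x,E'}$ with $|E'|=e$. The $s$ right-hand sides of (2) are then independent and uniform. So all $s$ views fit $f$ with probability at most
$$\prod_{\text{active }e\ge c}|\mathbb K_e|^{-s}=m^{-s\beta_c}.\tag{3}$$

Now fix a family $\mathcal N$ of at most $Mm^{-\epsilon/2}$ nodes. A set of $c$ lines is *crowded* if it is contained in $Q$ for at least $m^{h-c\gamma-\epsilon/4}$ nodes $(y,Q)\in\mathcal N$. A point is *bad* for $\mathcal N$ if it lies on all lines of a crowded set, or if some fresh sunflower from $\mathcal N$ at that point has all its views fitting one value.

A crowded set of size $c$ has $m^{h-c\gamma}$ points in expectation. Charging these to the nodes that contain it, the crowded sets have at most $2^dm^{\epsilon/4}|\mathcal N|\le2^dMm^{-\epsilon/4}$ points in expectation.

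A core of size $c$ that is not crowded is contained in at most
$$m^{-\epsilon/4}\min\{M,\ m^{h-c\gamma}\}\le m^{\gamma+\beta_c-\epsilon/4}$$
nodes. The lines of a sunflower with such a core number at least $c+s$. By (3), the expected number of the remaining bad points is at most
$$m^{\Phi(\gamma)}\sum_c\binom dc m^{c\gamma}\cdot m^{s(\gamma+\beta_c-\epsilon/4)}\cdot m^{-(c+s)\gamma}\cdot m^{-s\beta_c}\ \le\ 2^dm^{1-s\epsilon/4}\ \le\ 2^d.$$

So the expected number of bad points is $o(M)$. Distinct points are bad independently, and by the Chernoff bound there are $M/2$ or more with probability at most $2^{-M/2}$. A node is described by $O(n)$ bits, so there are $2^{o(M)}$ families $\mathcal N$. With probability $1-o(1)$, therefore, **every such family has fewer than $M/2$ bad points**. Assume this and the conclusion of Lemma 4.

*Part 2.* Suppose that a selection has $\mathrm{TP}\ge2M$ and a repair $\Delta$ with $|\Delta|\le Mm^{-\epsilon}$. We construct an agreement graph.

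For each point $x$ such that $B(x)$ is derived, fix a selected rule $R_{x,f}$. Discard $x$ if $\Delta$ contains a fact $\mathit{Fit}(\langle x,f,j\rangle,\cdot)$. A set $X$ of at least $M$ points remains. For each $x\in X$ and each direction $j$, choose a view $y_j(x)$ on $L_j(x)$ that fits the value of $x$ and has $\mathit{On}(y_j(x))\in\Delta$.

For each chosen view $y$, partition the points that use it as follows. Let $X'$ be the set of these points that are not yet placed. Choose a maximal set $Q$ of lines, containing the line of $y$, such that at least $m^{-2\kappa(|Q|-1)}|X'|$ points of $X'$ lie on all of $Q$. These points form the *part* of the node $(y,Q)$. Remove them and repeat.

By maximality, each line outside $Q$ contains less than an $m^{-2\kappa}$ fraction of the part. Each step removes at least an $m^{-2\kappa d}=m^{-\epsilon/4}$ fraction of $X'$. So the resulting family $\mathcal N$ has at most $|\Delta|(1+m^{\epsilon/4}\ln m)\le Mm^{-\epsilon/2}$ nodes. At least half of the points of $X$ are thus not bad for $\mathcal N$.

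Let $x$ be such a point. For each direction $j$, it belongs to the part of exactly one node $(y_j(x),Q_j)$. Each $Q_j$ has fewer than $u$ lines, since otherwise it would be crowded. Pad each $Q_j$ to size $u$ with private dummy elements.

By Erdős and Rado (1960), more than $u!\,(p-1)^u$ distinct sets of size $u$ include $p$ whose pairwise intersections coincide. Take $p=s+u$, and drop the fewer than $u$ nodes whose view has its line in the common intersection $C$. This leaves a sunflower at $x$, whose views all fit one value.

Since $x$ is not bad, this sunflower is not fresh. Let $e\ge|C|$ be an active integer with no witnessing set. As $d\ge su+u$, there is a set $E$ of $e$ directions that contains the directions of $C$ and no other direction used by the sunflower. Two of its views, say $y_j(x)$ and $y_{j'}(x)$, agree on $Z_{x,E}$.

There are boundedly many possibilities for $j$, $j'$, $E$, and the sets of directions of $Q_j$ and $Q_{j'}$. So one possibility occurs at $c_0|X|$ or more points, for a constant $c_0>0$. Regard each of these points as an edge between its two nodes. Repeatedly delete any node whose degree is less than $c_0/4$ times the size of its part. The parts in each direction partition $X$, so at most $c_0|X|/2$ edges are lost.

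For a surviving edge $x$, let $W(x)$ be its lines with directions outside $E$. For a surviving node $v=(y,Q)$, let $O(v)$ be the lines of $Q$ with directions outside $E$, and let $g_v$ be the restriction of $y$ to $T_{O(v)}$.

Adjacent nodes have disjoint sets $O(v)$, because $E$ contains the directions of the core. They agree on $T_{W(x)}=Z_{x,E}$. A line outside $O(v)$ lies in $W(x)$ for at most a fraction $4m^{-2\kappa}/c_0\le m^{-\kappa}$ of the edges at $v$. This is a $(d,\kappa)$-agreement graph, so $\Psi$ is not far. ∎

*Proof of Theorem 2.* Take $\gamma$ witnessing that the triple is not admissible. The function $\Phi$ is continuous in $\alpha$, $\eta$, and $\gamma>0$. Decrease $\gamma$ slightly to a rational. Then choose rationals $\alpha'>\alpha$ and $\eta'>\eta$ for which $h=\alpha'+\eta'+\gamma<\sigma$ and $\Phi$ is still less than $1$. Decreasing $\epsilon$ only weakens the algorithm's guarantee, so assume that $\alpha'\ge\alpha+2\epsilon$ and $\eta'\ge\eta+2\epsilon$.

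Apply Lemma 5 to $\alpha',\eta',\gamma$, so that $M=m^{\alpha'+\gamma}$. Since $\log N\le n$, we have $\Gamma=m^{o(1)}$. Run the supposed algorithm, within its time bound, with $k=P=m^h$ and $F=dm^\gamma$. Compute a repair for its output by Lemma 1. Accept if this repair has at most $Mm^{-\epsilon}$ facts and the output has $\mathrm{TP}\ge2M$.

If $\Psi$ is satisfiable, then with probability at least $2/3-o(1)$ the repair has at most $Mm^{-2\epsilon+o(1)}$ facts and $\mathrm{TP}\ge Mm^{2\epsilon-o(1)}$, so we accept. If $\Psi$ is far, we accept with probability $o(1)$. The total time is $2^{O(n^{1-\nu})}$, contradicting Proposition 1. ∎

## Bi-Objective Optimization

A pair of an error and a size is on the *Pareto front* if some selection attains it and no selection improves one coordinate without worsening the other. In the FP version of the front, only selections without false negatives are considered.

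**Theorem 3.** *Fix $a$, $r$, and a rational $\sigma\in(0,1]$.*

1. *A polynomial-time algorithm outputs a list of selections with the following property. For every $S$ of size at most $m^\sigma$, the list contains an $S'$ with*
$$\mathrm{FN}(S')\le\mathrm{FN}(S),\quad\mathrm{FP}(S')=O(m^{\alpha^*(\sigma)}\log^5N)\,\mathrm{FP}(S),\quad\mathrm{size}(S')=O(\log^2N)\,\mathrm{size}(S).$$
2. *Assume rETH, and let $r\ge2$, $0<\alpha<\alpha^*(\sigma)$, and $0<\epsilon<1$. For two-atom rules, no polynomial-time algorithm outputs a list that matches the error of every Pareto point of size at most $m^\sigma$ within a factor $m^\alpha2^{\log^{1-\epsilon}N}$. This holds even if the listed selections have unlimited size, and it also holds for the FP version.*

*Proof.* We first show that $(\alpha,0,\sigma)$ is admissible exactly when $\alpha\ge\alpha^*(\sigma)$. For $\eta=0$ and every $t\ge2$,
$$\Phi(\gamma)\ge(t+1)\alpha-\Big(\tbinom t2-1\Big)\gamma,$$
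with equality if exactly $t$ of the $\beta_i$ are positive. The right-hand side is nonincreasing in $\gamma$. At $\gamma=\sigma-\alpha$, it is at least $1$ exactly when $\alpha\ge\frac2{t(t+1)}+(1-\frac2t)\sigma$. So $\alpha\ge\alpha^*(\sigma)$ implies admissibility.

Conversely, let $\alpha<\alpha^*(\sigma)$. Then $\alpha<1/3$ and $\alpha<\sigma$. Take $\gamma=\min\{\alpha,\sigma-\alpha\}$. If $\gamma=\alpha$, then $\Phi(\gamma)=3\alpha<1$. Otherwise at least two of the $\beta_i$ are positive, and the case of equality gives $\Phi(\gamma)<1$.

For part 1, run the algorithm of Theorem 1, within its time bound, for all $k\le m^\sigma$, all $P\le|J|$, and all $F$ up to the number of patches.

For part 2, we may take $\alpha$ rational. Use the instances from the proof of Theorem 2, replacing one padding rule by a Horn rule that copies $\mathit{Fit}$ from a new premise relation. This rule needs no repair.

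If $\Psi$ is satisfiable, some selection of size $m^h+1\le m^\sigma$ has no false negatives and has error at most $dm^\gamma$. The list then contains a selection of error at most $Mm^{-2\epsilon+o(1)}$. If $\Psi$ is far, every selection has either $\mathrm{FP}>Mm^{-\epsilon}$ or $\mathrm{FN}>m^h-2M>M$. Lemma 1 estimates errors within a factor $O(\log N)$, which distinguishes the two cases. ∎

The function $\alpha^*$ is piecewise linear, with corners at $\sigma=2/4,\,2/5,\,2/6,\dots$. Its values there are $1/3,\,3/10,\,4/15,\dots$, and it is constant for $\sigma\ge1/2$.

Finally, we drop the bound on size.

**Corollary 1.** *The triple $(\alpha,\eta,1)$ is admissible exactly when $\eta\ge\eta^*(\alpha)$. Since $\eta^*(\alpha)\to1$ as $\alpha\to0$, the following holds for two-atom rules under rETH: a polynomial-time algorithm that exceeds the budget of false positives by only a factor $m^{o(1)}$ cannot approximate recall within $m^\eta$ for any $\eta<1$.*

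*Proof.* Put $b=\alpha+\eta$. If $\Phi(\gamma)<1$, then $\gamma<1-b$. So admissibility means that $\Phi(\gamma)\ge1$ for all $\gamma>0$. The function $\Phi$ is concave on each interval $[b/(t+1),b/t]$ and increasing on $[b,\infty)$. It therefore suffices to consider
$$\Phi(b/t)=b+\frac bt+\sum_{j=1}^t\min\{\alpha,\ jb/t\}\ \le\ b+\frac bt+t\alpha .$$
Equality holds if $b/t\ge\alpha$, which includes $t=1$. If $b/t<\alpha$, then $\Phi(b/t)\ge\Phi(b/(t-1))$, because $2b/t\ge b/(t-1)$ and $(j+1)/t\ge j/(t-1)$ for $j<t$. So the minimum of $\Phi$ is $\min_t(b+b/t+t\alpha)$. This is at least $1$ exactly when $\eta\ge\eta^*(\alpha)$. The last claim follows from Theorem 2. ∎

## Concluding Remarks

Under rETH, one explicit function determines the polynomial-time trade-off among false positives, recall, and size for two-atom rules with bounded premises and arities.

Two questions remain. First, Theorem 1 and part 1 of Theorem 3 hold for Horn rules, but the lower bounds use existential quantifiers. We do not claim that these exponents are optimal for Horn rules. Second, the data in our hard instances may be superpolynomially larger than the number of rules. The lower bounds therefore do not exclude better exponents of $m$ at the price of a fixed power of $N$.

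## References

Ben-Sasson, E., and Sudan, M. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38(2).

Bhaskara, A.; Charikar, M.; Chlamtáč, E.; Feige, U.; and Vijayaraghavan, A. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*.

Carr, R. D.; Doddi, S.; Konjevod, G.; and Marathe, M. 2000. On the red-blue set cover problem. In *SODA*.

Chlamtáč, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. In *APPROX*. arXiv:2302.00213.

Cramer, R.; Damgård, I.; and Ishai, Y. 2005. Share conversion, pseudorandom secret-sharing and applications to secure computation. In *TCC*.

Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54(3).

Dinur, I., and Manurangsi, P. 2018. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*. arXiv:1805.03867.

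Erdős, P., and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

Göös, M.; Pitassi, T.; and Watson, T. 2017. Query-to-communication lifting for BPP. In *FOCS*.

Guruswami, V.; Lin, B.; Ren, X.; and Zheng, X. 2026. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

Kimmig, A.; Memory, A.; Miller, R. J.; and Getoor, L. 2017. A collective, probabilistic approach to schema mapping. In *ICDE*.

Kolaitis, P. G.; Popa, L.; and Qian, K. 2019. Knowledge refinement via rule selection. In *AAAI*. arXiv:1901.10051.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13(4).

Miettinen, P. 2008. On the positive-negative partial set cover problem. *Inf. Process. Lett.* 108(4).

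Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14.

Peleg, D. 2007. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and red-blue set cover problems. *J. Discrete Algorithms* 5(1).
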